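# Exact Conditions For Stochastic Approximation Algorithms To Converge To Local And Global Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the gradient stochastic approximation diffusion with gain $\eta$ and noise level $\beta$, in dimension $N\ge2$, with $\eta\beta^2$ nonincreasing. For each $k=2,3,\dots,\infty$ we find the sufficient and necessary condition for convergence in probability to the local minima of every confining $C^k$ potential that has finitely many of them. The other critical points may be arbitrarily degenerate. The condition is an integral test depending on $N$ and $k$. It changes form at $k=4$ and is the same for all $k\ge4$. We also find the exact condition for reaching the global minima of every confining $C^k$ potential whose nonglobal wells have depth at most a given number.

## 1 Introduction

The continuous form of the Robbins–Monro procedure [21] for minimizing a function $H$ on $\mathbb R^N$ is

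$$dx_t=\eta(t)\big(-\nabla H(x_t)\,dt+\beta(t)\,dB_t\big).\tag{1}$$

The classical theory [16] assumes $\int\eta=\infty$ and $\int\eta^2\beta^2<\infty$. Feng and Liu [7] asked for the exact condition under which $x_t$ reaches the local minima of $H$. Following [6], they passed to the clock and the temperature

$$s(t)=\int_0^t\eta,\qquad \varepsilon=\tfrac12\eta\beta^2,$$

in which Eq. (1) reads $dX_s=-\nabla H(X_s)ds+\sqrt{2\varepsilon(s)}\,dB_s$. Assuming that $\varepsilon$ has a limit, they characterized convergence in probability to $\{\nabla H=0\}$ by

$$s(\infty)=\infty,\qquad \varepsilon\to0.\tag{2}$$

That set also contains the saddle points. So their question remains: *which schedules lead to actual local minima, whatever the potential?*

Saddles with a direction of negative curvature are known to be avoided under mild conditions [2, 3, 13, 18, 19, 20]. Karatapanis [11] treated degenerate points of finite order in one dimension, and found a threshold depending on the order. For global minima, Hajek [8] gave the exact cooling condition on a finite state space. For diffusions, Holley, Kusuoka and Stroock [9] identified the critical constant in logarithmic cooling; see [23] for recent work on singular landscapes.

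We answer the question for monotone temperatures, in the class $C^2$ used in [7] and in every smoother class. We then do the same for global minima. There are three ingredients: a sharp bound on the resistance of a valley of a $C^k$ function, an exit estimate valid for every decreasing temperature, and a construction of extremal traps.

The narrow-valley effect behind our exponent $(N+1)/2$ appears, in another language and for polynomials, in the examples of Journé and Trépreau [10]; see also [4]. The special role of four derivatives recalls Fefferman and Phong [5]. We borrow truncation from Maz'ya [12], Hessian ellipsoids from the theory of self-concordance [15], the decomposition into level sets from Morris and Peres [14], and an arc from Whitney [24].

Throughout, $N\ge2$, the functions $\eta,\beta$ are positive and $C^1$, and $\varepsilon$ is nonincreasing. Potentials are *confining*: $x\cdot\nabla H(x)\ge c|x|$ for large $|x|$. Hence $X_s$ is nonexplosive and its laws are tight. The letters $c,C$ denote positive constants, and $|E|$ is Lebesgue measure.

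## 2 Convergence To Local Minima

Let $\mathcal M_H$ be the set of all local minimum points of $H$, strict or not, and put

$$\kappa=1+\frac{2(N-1)}{\min(k,4)}.$$

Thus $\kappa=N$ for $k=2$, $\kappa=(2N+1)/3$ for $k=3$, and $\kappa=(N+1)/2$ for $k\ge4$.

**Theorem 1** *Let $k\in\{2,3,\dots,\infty\}$. Then $\operatorname{dist}(x_t,\mathcal M_H)\to0$ in probability, for every starting point and every confining $H\in C^k$ with $\mathcal M_H$ finite, if and only if (2) holds and*

$$\begin{cases}\displaystyle\int^\infty\varepsilon(t)^{\kappa}\,\eta(t)\,dt=\infty&\text{when }k\ge4,\\[2ex]
\displaystyle\int^\infty\frac{\varepsilon(t)^{\kappa/2}}{\sqrt{s(t)}}\,\eta(t)\,dt=\infty&\text{when }k=2,3.\end{cases}\tag{3}$$

*Otherwise convergence fails, from every starting point, for some such $H$ with exactly one local minimum.*

For example, let $\beta=1$ and $\eta=(1+t)^{-a}$ with $a>0$. The condition is $a\le1/(N+1)$ in $C^2$, $a\le3/(2N+4)$ in $C^3$, and $a\le2/(N+3)$ in $C^4$ and beyond. If $\eta^{\kappa+1}\sim1/(t\log^bt)$, it is $b\le2$ for $k<4$ and $b\le1$ for $k\ge4$. Every schedule with $\int\eta^2\beta^2<\infty$ violates (3).

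Condition (2) is necessary already for $H=|x|^2/2$, as the variance of the Gaussian solution shows. We assume it from now on and work in the clock $s$. For $d\ge0$ put

$$\tau_j=\int_{\{2^{-j-1}<\varepsilon\le2^{-j}\}}\varepsilon^\kappa e^{-d/\varepsilon}\,ds,$$

and consider the condition

$$\sum_j\tau_j=\infty\quad(k\ge4),\qquad\qquad\sum_j\sqrt{\tau_j}=\infty\quad(k=2,3).\tag{4}$$

For $d=0$ this is (3). Indeed, if $s_j$ is the first time at which $\varepsilon\le2^{-j}$, then the second integral in (3) and the second series in (4) both converge exactly when $\sum2^{-j\kappa/2}\sqrt{s_j}$ does.

### 2.1 The Resistance Of A Valley

Let $U$ be open, and let $S,S'\subset U$ be bounded convex sets with interior. Write $w_S$ for the median on $S$ of a Lipschitz function $w$. The *resistance* $\mathcal R(S,S')$ is the least constant such that

$$(w_S-w_{S'})^2\le\mathcal R(S,S')\int_U|\nabla w|^2\qquad\text{for all }w.$$

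It satisfies the triangle inequality. To see this, let $m$ be the median on the intermediate set, apply the definition to $\min(w,m)$ and $\max(w,m)$, and use Cauchy–Schwarz. The Poincaré inequality for convex sets [17], $\int_S(w-w_S)^2\le C(\operatorname{diam}S)^2\int_S|\nabla w|^2$, gives

$$\mathcal R(S,S')\le C\,\frac{(\operatorname{diam}S)^2+(\operatorname{diam}S')^2}{|S\cap S'|}.\tag{5}$$

Let $S_x=\{x+v:|v|<\sqrt\varepsilon,\ \nabla H(x)\cdot v\le0\}$.

**Proposition 1** *Let $k\in\{2,3,4\}$, let $H\in C^k$ be constant outside a ball, and let $\mathcal K$ be bounded. There are a constant $C$ and a sequence $V_j$, bounded if $k=4$ and summable if $k<4$, with the following property. If $2^{-j-1}<\varepsilon\le2^{-j}\le1$ and $x,x'$ are joined by a path in $\mathcal K\cap\{H\le h\}$, then in $U=\{H<h+C\varepsilon\}$*

$$\mathcal R(S_x,S_{x'})\le V_j\,\varepsilon^{1-\kappa}.$$

**Proof** After multiplying $H$ by a constant, assume that its derivatives of orders $2$ and $k$ have norm at most $1/24$. Assume also $h\le\max H$. Put

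$$D=h+\varepsilon-H,\qquad U=\{D>0\},\qquad\rho=\varepsilon^{1/k}.$$

Then $D\ge\varepsilon$ on the path, and $\varepsilon^{1-\kappa}=\rho^{2-2N}$.

*Step 1: roots.* A *descent* from a point $x$ of the path is a sequence $x=x_0,\dots,x_l$, with $l\ge0$, such that the numbers $K_i=D(x_i)$ satisfy

$$K_i\ge\tfrac98K_{i-1},\qquad|x_i-x_{i-1}|\le K_i^{1/k},\qquad D\ge\tfrac12K_{i-1}\ \text{ on }[x_{i-1},x_i].$$

Since $D$ is bounded, we can choose one whose last value $K=K_l$ is such that no descent from $x$ ends with $D\ge\frac98K$. Call $z=x_l$ the *root* of $x$. Put $r=K^{1/k}$, and let $A$ be the Hessian form at $z$. The descent has length at most $35r$.

For $|v|\le r$ let $q(t)=(H(z+tv)-H(z))/K$. By the choice of the descent, $q$ cannot reach $-1/8$ while staying at most $1/2$, as $t$ moves from $0$ towards $1$ or $-1$. On $[-1,1]$ we have, with error at most $1/24$,

$$q(t)=o(t)+A(v)t^2/2K,$$

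where $o$ is the linear Taylor term, plus the cubic term if $k=4$.

Suppose $A(v)\le K/12$, so that $q\le o+1/12$. If $|o|$ first reached $1/4$ at some $t_0\le1$, then moving to $t_0$ or to $-t_0$ would be forbidden, because $o$ is odd. So $|o|<1/4$ on $[-1,1]$. Then $q\le1/3$, hence $q(1)>-1/8$, and therefore $A(v)\ge-K$.

It follows that

$$Q(v)=A(v)+2r^{k-2}|v|^2,\qquad\|v\|^2=Q(v)/K$$

define a norm with $|v|\le r\|v\|$. The bound on $o$ applies when $\|v\|^2\le1/12$. By homogeneity,

$$|\nabla H(z)\cdot v|\le CK\|v\|,\qquad\text{and for }k=4,\quad|\nabla^3H(z)[v,v,v]|\le CK\|v\|^3.\tag{6}$$

Polarization and Taylor's formula now give

$$|\nabla^2H(y)[v,v]|\le C_\Lambda\,Q(v)\qquad\text{whenever }\|y-z\|\le\Lambda.\tag{7}$$

The whole descent lies in $\{\|y-z\|\le C\}$. To prove this take $v=x_i-z$ and $\lambda=\|v\|$. Up to a remainder bounded in $C^1[0,2]$,

$$q(t)=O(\lambda)t+\tfrac12\lambda^2t^2+bt^3,$$

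with $b=0$ if $k<4$. Since $q(1)\le1$, this bounds $\lambda$ when $k<4$. When $k=4$ and $\lambda$ is large, it gives $b\le-\lambda^2/2+O(\lambda)$, so $q'\le-\lambda^2/4$ on $[1,2]$. Then $x_0,\dots,x_i,z+2v$ is a descent ending with $D\ge\lambda^2K/4$, a contradiction.

Now take two roots $z,z'$ and put $v=z'-z$. The trapezoid rule gives

$$A(v)+A'(v)=2(\nabla H(z')-\nabla H(z))\cdot v+O(|v|^k).$$

With (6) at both roots, this yields the key estimate

$$Q(v)+Q'(v)\le C(|v|+r+r')^k.\tag{8}$$

In particular, by (7),

$$r'\le r\ \text{ and }\ |z-z'|\le71r\quad\Longrightarrow\quad\|z'-z\|\le C\ \text{ and }\ Q'\le CQ.\tag{9}$$

Let $E_z$ be the unit ball of $\|\cdot\|$, let $E_z^\circ$ be its polar, and put $W_z=z+cr^2E_z^\circ$. The sets $W_z$ lie in a fixed bounded region, because $Q\le C|\cdot|^2$ and $r^2K^{-1/2}\le C$.

Call two roots *close* if $|v|\le\frac12\max(r,r')$. If they are not close, (8) gives $\|v\|\le C(|v|/r)^2$. For small $c$, every $y\in W_z$ then satisfies $(y-z)\cdot v<|v|^2/2$, so it is nearer to $z$ than to $z'$. Thus *roots that are not close have disjoint sets $W_z$*.

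*Step 2: moving convex sets.* Fix $\Lambda$ larger than the bounds on $\|y-z\|$ just obtained. For $\|y-z\|\le\Lambda$ and $L\le K$ put

$$S_z(y,L)=\{y+v:Q(v)<L,\ \nabla H(y)\cdot v<L\}.$$

By (7), this set lies in $U$ if $L\le c_0D(y)$, for a small constant $c_0$. Its volume is comparable to $(L/K)^{N/2}|E_z|$, and its diameter is at most $2r\sqrt{L/K}\le2L^{1/k}$. Each of the following two operations has resistance at most

$$Cr^2|E_z|^{-1}(K/L)^{(N-1)/2}.\tag{10}$$

(a) Move $y$ along a segment on which $\|y-z\|\le\Lambda$ and $L\le c_0D$. Choose coordinates in which $\{Q<L\}$ is the unit ball, so that $H/L$ has bounded Hessian. If $y$ moves by a small constant, the old and new sets both contain the ball of radius $1/8$ centered half a unit from $y$, against the gradient. We need $C\sqrt{K/L}$ such steps, and (5) gives (10).

(b) Replace $S_z(y,L)$ by a convex subset of $U$, of diameter at most $CL^{1/k}$, which contains $\{y+v:Q(v)<cL,\ \nabla H(y)\cdot v\le0\}$. Here (10) follows from (5) and $L^{2/k}\sqrt{K/L}\le r^2$. This includes doubling or halving $L$.

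Give $x$ the set $T_x=S_z(x,c_0D(x)/2)$ and the *cost*

$$\frac{r^2}{|E_z|}\Big(\frac K\varepsilon\Big)^{(N-1)/2}\asymp\ \varepsilon^{1-\kappa}\Big(\frac\rho r\Big)^{\alpha}|W_z|,\qquad\alpha=\frac{(N-1)(4-k)}2.\tag{11}$$

Follow the descent, using $L=c_0K_{i-1}/2$ on its $i$th segment, and halve $L$ repeatedly at the root. The bounds (10) form geometric series. So $T_x$ is joined to $S_z(z,c_0\varepsilon/2)$ with resistance at most $C$ times the cost of $x$.

In two situations, $\mathcal R(T_x,T_{x'})$ is at most $C$ times the sum of the costs of $x$ and $x'$. Say $r'\le r$.

- The points $x,x'$ are sufficiently near, depending only on $\varepsilon$. Use (a), then (9) and (b).
- Their roots are close. Then $\frac{d^2}{dt^2}H(z+tv)\ge-r^{k-2}|v|^2-|v|^k\ge-K/2$ on $[0,1]$, by interpolation between the endpoints. So $D\ge\frac34(1-t)K+tK'\ge\varepsilon/2$ on $[z,z']$. Use (a) along this segment, then (9) and (b).

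*Step 3: flat points.* This step concerns $k<4$ only. For $k=4$ no point is called flat. Put

$$\delta=|\nabla H|\quad(k=2),\qquad\delta=\big(|\nabla H|+|\nabla^2H|^2\big)^{1/2}\quad(k=3).$$

Then $\delta$ is 1-Lipschitz and $|\nabla H|\le\delta^{k-1}$. For dyadic $r$ put $\phi_r=(\delta/r)1_{\{\delta\le C_0r\}}$, with $C_0$ large. Note that $\sum_r\int\phi_r<\infty$.

In this step, let $r$ be the dyadic number with $r\le D(x)^{1/k}<2r$. Call $x$ *flat* if $\delta(x)\le r/10$. For such a point use instead $T_x=B(x,r/10)\subset U$. Let $\ell\ge r$ be the least dyadic number such that

$$\ell\ge1\qquad\text{or}\qquad\int_{B(x,4\ell)}\phi_r\ge c_1r^N\sqrt{\ell/r}.$$

Put flat points in the same *class* if they have the same $r$ and $\ell$, and lie in the same cube of a grid with cell diameter $\ell/20$. Give the class the cost $r^{2-N}\log^2(2\ell/r)$. By bounded overlap, the classes with a given $r$ have total cost at most

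$$Cr^{2-2N}\Big(r+\int\phi_r\Big).\tag{12}$$

Within a class, $\mathcal R(T_x,T_{x'})$ is at most $C$ times the cost. If $\ell=r$ this is (5). Otherwise join, by a polygon, independent uniform points of

$$T_x,\ B(x,r),\ B(x,2r),\dots,B(x,\ell/2),\ B(x',\ell/2),\dots,B(x',r),\ T_{x'}.$$

A segment at scale $t$ satisfies $\mathbb E\int_{\rm segment}g\le Ct^{1-N}\int_Bg$ for $g\ge0$, where $B$ is $B(x,4t)$ or $B(x',4t)$. This holds because each convex combination of its endpoints has density at most $Ct^{-N}$. Along the polygon, therefore,

$$\mathbb E\int\phi_r\le Cc_1r,\qquad\mathbb E\int|\nabla w|1_U\le Cr^{1-N/2}\log(2\ell/r)\,\|\nabla w\|_{L^2(U)}.$$

For small $c_1$ we have $\int\phi_r\le r/5$ with probability at least $1/2$. On that event $\delta<r$ along the polygon and $H$ varies by at most $r^k/5$, so the polygon lies in $U$. At its ends, $w$ differs from the medians by at most $Cr^{1-N/2}\|\nabla w\|_{L^2(U)}$ in mean. The claim follows.

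*Step 4: a shortest chain.* Take a very fine finite sequence of points along the path. Form a graph whose vertices are its nonflat points and its flat classes. Join vertices that contain consecutive points, and join nonflat points whose roots are close. Take a shortest chain in this graph between the two ends of the path.

The resistance between the two end sets $T_x$ is at most $C$ times the total cost of the chain. Nonflat vertices at positions of the same parity have roots that are not close, so their sets $W_z$ are disjoint.

At each end, pass from $T_x$ to $S_x$ by repeated halving and (5). This adds at most $C\rho^2\varepsilon^{-N/2}$, with an extra factor $\log(2/\varepsilon)$ at a flat end.

For $k=4$ we have $\alpha=0$ and $\sum|W_z|\le C$. So (11) proves the proposition in this case.

For $k<4$, consider the roots in the chain whose $r$ lies in a given dyadic range. They are of two kinds, separated by a large constant $C_1$.

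Suppose $|A|\le C_1r^{k-2}$, as always happens for $k=2$. Then $|W_z|\asymp r^N$, and $\delta\le Cr$ on $B(z,2r)$ by (6). Also $\delta\ge cr$ at some point within distance $r$ of $z$. Indeed, either $z=x$ is not flat, or $D$ changes by at least $K/9$ on the last segment of the descent. Hence $|W_z|\le C\int_{B(z,2r)}\phi_r$. These balls have bounded overlap.

Suppose $k=3$ and $\lambda=|A|>C_1r$. For $z+v\in W_z$ we have $|v|\le C\sqrt{r\lambda}$, $|\nabla^2H(z+v)|\asymp\lambda$, and

$$\nabla H(z+v)=\nabla^2H(z)\,v+O(r^{3/2}\lambda^{1/2}+r\lambda).$$

On a fixed fraction of $W_z$, the main term has size $r^{1/2}\lambda^{3/2}$ and dominates the error. There the function $\Theta=|\nabla H|^2/|\nabla^2H|^3$ is comparable to $r$.

Combining these facts with (11) and (12),

$$\mathcal R(S_x,S_{x'})\le C\varepsilon^{1-\kappa}\Big[\rho^{1/2}+\sum_{\substack{r\ \rm dyadic\\ \rho/2\le r\le C}}\Big(\frac\rho r\Big)^\alpha\Big(r+\int\phi_r+|\{r/C\le\Theta\le Cr\}|\Big)\Big].$$

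The last term is needed only for $k=3$. The expression in the last parentheses does not depend on $h$, $\varepsilon$ or the path, and is summable in $r$. Since $\alpha>0$, the bracket is bounded by a summable sequence in $j$. ∎

**Corollary 1** *Let $H\in C^k$ be confining and let $d\ge0$. Let $\mathcal T$ be a compact set which, for every $x$ and every $h>H(x)+d$, meets the component of $\{H<h\}$ containing $x$. Let $\Omega$ be bounded and open, with $\overline\Omega\cap\mathcal T=\emptyset$. Then, for small $\varepsilon$, all Borel sets $E\subset\Omega$ and all $w\in H^1_0(\Omega)$,*

$$\mu\int_Ew^2e^{-H/\varepsilon}\le(\varepsilon+|E|)\;\varepsilon\int|\nabla w|^2e^{-H/\varepsilon}.\tag{13}$$

*Here $\mu=c\,\varepsilon^\kappa e^{-d/\varepsilon}/V_j$ for $2^{-j-1}<\varepsilon\le2^{-j}$, with $V_j$ bounded, and summable if $k<4$.*

**Proof** Extend a smooth $w$ by zero, and truncate $H$ smoothly at a high level. Apply Proposition 1, with smoothness $\min(k,4)$, to a path from $x$ to $\mathcal T$ in $\{H\le H(x)+d+\varepsilon\}$. It gives

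$$(w_{S_x})^2e^{-H(x)/\varepsilon}\le CV_j\varepsilon^{1-\kappa}e^{d/\varepsilon}\int|\nabla w|^2e^{-H/\varepsilon}.$$

Next, $(w(x)-w_{S_x})^2$ is at most twice the mean of $(w(x)-w)^2$ over $S_x$. Since $H\le H(x)+C\varepsilon$ on $S_x$, integration along segments gives

$$\int_\Omega(w(x)-w_{S_x})^2e^{-H(x)/\varepsilon}dx\le C\varepsilon\int|\nabla w|^2e^{-H/\varepsilon}.$$

Combine the two estimates, enlarging $V_j$ so that $V_j\ge2^{-j(\kappa-1)}$. ∎

Condition (4) implies $\int^\infty\mu\,ds=\infty$. For $k<4$ this follows from $(\sum\sqrt{\tau_j})^2\le\sum V_j\cdot\sum\tau_j/V_j$.

### 2.2 Arbitrary Decreasing Temperatures

Let $p$ be the density of $X_s$, possibly killed on leaving a domain. Let $m$ be a constant multiple of $e^{-(H-h)/\varepsilon(s)}$, and put $f=p/m$. Then $\partial_sp=\varepsilon\operatorname{div}(m\nabla f)$, so

$$\frac d{ds}\int\chi^2m\,\Phi(f)=-\varepsilon\int m\,\nabla\big(\chi^2\Phi'(f)\big)\cdot\nabla f+\int\chi^2\big(\Phi(f)-f\Phi'(f)\big)\partial_sm.\tag{14}$$

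There is no boundary term if $\Phi'(0)=0$ or if $\chi$ is supported inside the domain. Since $\varepsilon$ is nonincreasing, $\partial_sm\le0$ on $\{H>h\}$ and $\partial_sm\ge0$ elsewhere. Approximating $\Phi=(f-1)^+$, we find that

$$\int(p-m)^++\int_{H>h}m\quad\text{is nonincreasing.}\tag{15}$$

**Lemma 1** *Let $m=e^{-(H-h)/\varepsilon}$, and let $0\le\chi\le1$ be Lipschitz and supported inside the domain. Put*

$$J(s)=\int\chi^2m\,(1-e^{-p/m})-\int_{H>h}m.$$

*Then $J\le\int_{\{\chi>0,\ H\le h\}}p$ and $J'\ge-\varepsilon\int|\nabla\chi|^2m$.*

**Proof** The first claim follows from $m(1-e^{-p/m})\le\min(p,m)$. For the second, take $\Phi=1-e^{-f}$ in (14). Complete the square in the first term, and use $0\le\Phi-f\Phi'\le1$ in the second. Noncompact supports are handled by cutoffs, since $m$ is integrable. ∎

By dominated convergence, $\int_{H>h}m\to0$ as $s\to\infty$.

**Lemma 2** *Let $\Omega$ be bounded and open. Suppose that (13) holds for $s\ge s_0$, with $\mu$ positive and locally bounded and $\int^\infty\mu=\infty$. Start at time $s_0$ from a bounded density $p$ on $\Omega$ of mass at most one, and let $\zeta$ be the exit time. Then, with an absolute constant $C$,*

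$$\mathbb E\int_{s_0}^\zeta\mu\,ds\le C\Big(|\Omega|+\operatorname{osc}_\Omega H+\varepsilon(s_0)\big(1+\log^+(8\varepsilon(s_0)\|p\|_\infty)\big)\Big).$$

**Proof** On $[\inf_\Omega H,\infty)$, let $\nu$ be the sum of Lebesgue measure and the image under $H$ of Lebesgue measure on $\Omega$. Let $h(v)$, $v\ge0$, be the nondecreasing map carrying Lebesgue measure to $\nu$. It is 1-Lipschitz. Put

$$M_s(v)=\int_v^\infty e^{-h(v')/\varepsilon}dv',\qquad Z_s(v)=e^{h(v)/\varepsilon}M_s(v)\ge\varepsilon,\qquad m_v=e^{-(H-h(v))/\varepsilon},$$

$$\Pi_s(p,v)=\sup\Big\{\int_Ep:\int_Em_v\le8Z_s(v)\Big\}=\inf_{a>0}\Big[\int(p-am_v)^++8aZ_s(v)\Big].$$

All space integrals are over $\Omega$. Both $Z_s(v)$ and $Z_s(v)-\int_{H>h(v)}m_v$ are nonnegative and nonincreasing in $s$. By (15), $\Pi_s(p_s,v)$ is nonincreasing in $s$ along the killed evolution. It is also nonincreasing in $v$.

Define $\mathcal N_s(p)=\int_0^\infty\Pi_s(p,v)\,dv$. Beyond $\bar v=|\Omega|+\operatorname{osc}_\Omega H$ we have $\Pi_s\le\min(1,8\varepsilon\|p\|_\infty e^{-(v-\bar v)/\varepsilon})$. So it suffices to prove

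$$\mathbb E\int_{s_0}^\zeta\mu\,ds\le4608\,\mathcal N_{s_0}(p).\tag{16}$$

First let $p$ be an *atom*, that is, a probability density proportional to $1_Ge^{-H/\varepsilon(s_0)}$. Choose $v$ with $8M_{s_0}(v)=\int_Ge^{-H/\varepsilon(s_0)}$. Put $Z=Z_{s_0}(v)$ and $a=1/(8Z)$, so that $p=am_v1_G$. Then

$$\Pi_{s_0}(p,v')=M_{s_0}(v')/M_{s_0}(v)\ge\tfrac12\qquad\text{for }v\le v'\le v+Z/2.\tag{17}$$

Use (14) with $m=am_v$, and with $\Phi=f^2$ for $f\le1$ and $\Phi=2f-1$ for $f>1$. For $g=\min(f,1)$ it gives

$$2a\int_{s_0}^\infty\varepsilon\int|\nabla g|^2m_v\,ds\le1+aZ\le2.$$

Define $s_1$ by $\int_{s_0}^{s_1}\mu=576Z$. At some time in $[s_0,s_1]$ we have $\varepsilon\int|\nabla g|^2m_v\le\mu/72$.

At that time suppose $\int_Em_v\le8Z$, and put $E'=E\cap\{H\le h(v)\}$. Then $\varepsilon+|E'|\le9Z$. By (15), Cauchy–Schwarz and (13),

$$\int_Ep\le aZ+a\int_{E'}g\,m_v\le\frac18+a\sqrt{8Z}\sqrt{9Z/72}=\frac14.$$

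Hence $\Pi_{s_1}(p_{s_1},v')\le1/4$ for all $v'\ge v$. By (17), $\mathcal N$ has dropped by at least $Z/8$, while $\int\mu$ has grown by $576Z$.

Both sides of (16) are additive when $p$ is decomposed into multiples of atoms along the level sets of $pe^{H/\varepsilon}$. So (16) at time $s_0$ follows from (16) at the later times $s_1$. Truncate $\zeta$ at a finite horizon $T$. Every step taken before $T$ increases $\int\mu$ by at least $576\varepsilon(T)$, so backward induction applies. Finally let $T\to\infty$. ∎

We also use the following bound on compact sets, valid when $\varepsilon\le1$ and at least one unit of time has passed since the start:

$$p_s\le C\varepsilon(s)^{-N}.\tag{18}$$

To obtain it, use the clock $\int\varepsilon\,ds$ and rescale a backward parabolic cylinder of radius $\varepsilon(s)$ to unit size. The equation becomes $\partial p=\operatorname{div}(\nabla p+bp)$ with $b$ bounded. Its nonnegative solutions are locally bounded by a constant times their $L^1$ norm [1].

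### 2.3 Proof Of Sufficiency

Each local minimum $a$ is strict, since there are finitely many. Fix a small radius $\sigma$. Choose $b>0$ such that $H\ge H(a)+3b$ for $\sigma/2\le|x-a|\le\sigma$. Let the *core* of $a$ be a closed ball around $a$, of radius less than $\sigma/2$, on which $H\le H(a)+b/2$.

Fix $\theta>0$. By tightness there is $h_1$ with $P(H(X_s)\le h_1-1)\ge1-\theta$ for all $s$. Let $\mathcal O$ be an open ball containing $\{H\le h_1+2\}$, and let $\Omega$ be $\mathcal O$ minus the cores.

Every component of an open sublevel set contains a local minimum. So Corollary 1 applies with $d=0$ and $\mathcal T=\mathcal M_H$. By Lemma 2 and (18), the exit time $\zeta$ from $\Omega$ after any large time $s'$ satisfies $\mathbb E\int_{s'}^\zeta\mu\le C_*$, with $C_*$ independent of $s'$.

Given a large $s$, define $s'$ by $\int_{s'}^{s-1}\mu=C_*/\theta$. Then $s'\to\infty$ as $s\to\infty$, and $P(\zeta>s-1)\le\theta$. Since $\mu\ge c\varepsilon^\kappa$,

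$$\int_{s'}^s\varepsilon\,e^{-b'/\varepsilon}\,du\to0\qquad\text{for every }b'>0.\tag{19}$$

Apply Lemma 1 to the process killed on leaving $\mathcal O$, with $h=h_1$ and $\chi=1$ on $\{H\le h_1+1\}$. By (18), $J(s')\ge1-\theta-o(1)$. By (19), the process stays in $\mathcal O$ during $[s',s]$ with probability at least $1-\theta-o(1)$. It therefore meets a core during $[s',s-1]$ with probability at least $1-2\theta-o(1)$.

One unit of time after meeting the core of $a$, the process is in $B(a,\sigma/2)\cap\{H\le H(a)+b\}$ with probability $1-o(1)$, because the noise is small. By the strong Markov property we may apply Lemma 1 from that time. Take $h=H(a)+2b$, and take $\chi$ equal to one on $B(a,\sigma/2)$ and supported in $B(a,\sigma)$.

By (18) the initial value of $J$ is $1-o(1)$, and by (19) it loses $o(1)$ up to time $s$. Hence

$$\liminf_{s\to\infty}P\big(\operatorname{dist}(X_s,\mathcal M_H)<\sigma\big)\ge1-2\theta.$$

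Since $\theta$ and $\sigma$ are arbitrary, sufficiency is proved.

### 2.4 Proof Of Necessity

Suppose that (4) fails with $d=0$. The trap will be a nowhere dense set of positive volume, drained by a single valley.

*Step 1: the potential.* Let $\mathcal P$ be a product of $N$ Cantor sets, with $|\mathcal P|>0$. Choose a bounded, smooth, regular, injective curve $\gamma:[0,\infty)\to\mathbb R^N\setminus\mathcal P$ such that:

- its closure $F$ contains $\mathcal P$;
- each $\gamma[0,n]$ is at positive distance from $\gamma[n+1,\infty)$;
- each $\gamma[n,n+1]$ has a straight piece.

This is done inductively. Enclose the older part of the arc in a thin tube missing $\mathcal P$. What remains of a fixed large ball is connected, so the arc can be continued there until it has passed within $1/n$ of every point of $\mathcal P$.

On the $n$th straight piece place a cube $Y_n$ with that piece as axis. Take the cubes so small that their diameters tend to zero, and that the doubled cubes are disjoint and meet $F$ only in their axes. For $k<4$, Step 4 alters $\gamma$ inside these cubes, and what follows applies to the altered curve.

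Let $F_i$ be a maximal $2^{-i}$-separated subset of $F$. Put $\psi(t)=t^{-N}e^{-t}$ and

$$u(x)=\sum_{i\ge0}\ \sum_{q\in F_i}2^{2Ni}\,\psi(2^i|x-q|).$$

Write $\Delta(x)=\operatorname{dist}(x,F)$. Summation over scales gives $|\nabla^nu|\le C_n\Delta^{-2N-n}$, and $u\asymp\Delta^{-2N}$ on bounded sets. Every term is strictly subharmonic off $F$, so $u$ has no local maximum there.

Define $H_0=\omega(u^{-1/2N})$ off $F$, and $H_0=0$ on $F$. For $k\ge4$ take $\omega(t)=te^{-1/t}$. For $k<4$ take $\omega(t)=t^k\vartheta(t)$, where $0<\vartheta\le1$ is smooth and nondecreasing, $\vartheta(0+)=0$, and $|\vartheta^{(n)}|\le C_nt^{-n}\vartheta$. Such a $\vartheta$ can tend to zero as slowly as we please. Then $H_0$ is $C^k$ and confining, and has no local minimum off $F$.

Use tubular coordinates $x=\gamma(\xi)+y$. For small $y\ne0$ we have $y\cdot\nabla H_0>0$, locally uniformly in $\xi$. Indeed, a term of $u$ can have the wrong radial derivative only if $|x-q|\ge c\sqrt{|y|}$. These terms contribute $O(|y|^{-N-1/2})$. One term at scale $|y|$ contributes at least $c|y|^{-2N-1}$ with the right sign.

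Choose a smooth radius $\sigma(\xi)\to0$ for which the tube $|y|\le2\sigma(\xi)$ is embedded and has this property. Let $b$ be a smooth nonincreasing cutoff, equal to $1$ on $[0,\frac12]$ and to $0$ beyond $1$.

For $k\ge4$, add to $H_0$ the term $\lambda(\xi)|y|^2b(|y|/\sigma(\xi))$, where $\lambda>0$ on $(0,\infty)$ and $\lambda$ is flat at $0$. Take $\lambda$ and its derivatives so small that smoothness and the sign of the radial derivative are kept. For every $k$, put

$$H=H_0-a(\xi)\,b(|y|/\sigma(\xi)).$$

Here $a$ vanishes to infinite order at $0$, increases strictly on $[0,1]$, and decreases strictly afterwards. If $a$ and its derivatives decay fast enough, then $H\in C^k$. We remain free to make the decay as fast as we like.

The only local minimum of $H$ is $\gamma(1)$. Off the curve, this follows from the radial derivative in the tube and from subharmonicity outside it and off $F$. On the curve, $H=-a$. At points of $F\setminus\gamma$ we have $H=0$, and these are limits of points of $\gamma$ where $H<0$.

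*Step 2: a trapping criterion.* Given $g:F\to[0,1]$ and $\rho>0$, put $\varrho=\rho+\Delta$. A Whitney partition of unity at scale $\varrho$ [22, Ch. VI] produces a smooth function $\chi$ with two properties. The value $\chi(x)$ is a convex combination of values of $g$ on $F\cap B(x,C_2\varrho(x))$, and

$$|\nabla\chi(x)|\le C\varrho(x)^{-1}\operatorname{osc}_{F\cap B(x,C_2\varrho(x))}g.\tag{20}$$

We take $\sigma$ so small that $F\cap B(\gamma(\xi),4C_2\sigma(\xi))\subset\gamma[0,\xi+1]$.

We shall find times $s_i\uparrow\infty$, numbers $\rho_i\to0$, and functions $g_i$ vanishing on initial arcs that exhaust $\gamma$. The resulting $\chi_i$ will equal $1$ near $\mathcal P$ and satisfy

$$\sum_i\Big[\int_{s_i}^{s_{i+1}}\varepsilon\int|\nabla\chi_i|^2e^{-H_0/\varepsilon}\,ds+\int|\chi_i-\chi_{i+1}|\,e^{-H_0/\varepsilon(s_{i+1})}\Big]<\infty.\tag{21}$$

This will finish the proof. Indeed, $\chi_i$ vanishes on any given initial part of the tube once $i$ is large. So we can choose $a$ such that $H\ge H_0-\varepsilon(s_{i+1})$ on the support of $\chi_i$, for all large $i$.

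Start from the density $1_{\mathcal P}$ at a late time $s_{i_0}$. Apply Lemma 1 with $h=0$, using $\chi_i$ on $[s_i,s_{i+1}]$. Initially $J=(1-e^{-1})|\mathcal P|-o(1)$ as $i_0\to\infty$. By (21), all later losses, including those from changing the cutoff, total $o(1)$. Thus a fixed positive mass is in $\{\chi_i>0\}$, away from $\gamma(1)$, at all later times. From any starting point, the density at time $s_{i_0}$ dominates a positive multiple of $1_{\mathcal P}$. So convergence fails.

*Step 3: proof of (21) for $k\ge4$.* Let $g_n$ be $0$ before $Y_n$, linear along its axis, and $1$ on the rest of $F$. For small $\rho_n$, the function $\chi_n$ is locally constant near $F\setminus2Y_n$. Near the axis $H_0\ge c_n|y|^2$, so

$$\int|\nabla\chi_n|^2e^{-H_0/\varepsilon}\le C_n\varepsilon^{(N-1)/2}=C_n\varepsilon^{\kappa-1}.$$

Also $\chi_n=\chi_{n+1}$ almost everywhere on $F$. So the second integral in (21) tends to zero as $s_{n+1}\to\infty$. Since $\int^\infty\varepsilon^\kappa ds<\infty$, sufficiently late times $s_n$ give (21).

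*Step 4: proof of (21) for $k=2,3$.* Let $s_j$ be the first time at which $\varepsilon\le2^{-j}$. Put $V_j=\sqrt{\tau_j}+j^{-2}$, which is summable, and define $\rho_j$ by $\omega(\rho_j)=2^{-j}$. Let $\vartheta$ vanish so slowly that $\vartheta(t)\ge t$ near $0$ and

$$\sum_j\sqrt{\tau_j}\;\vartheta(2^{-j/k})^{1-\kappa}<\infty.\tag{22}$$

Then $\rho_j$ decays exponentially, $\rho_j\ge2^{-j/k}$, and $\rho_{j+1}\asymp\rho_j$. We insert into $\gamma$ a labyrinth of volume comparable to $V_j$ and mesh $\rho_j$, for each large $j$.

The building block is a finite version of Whitney's arc. A level-$0$ cube has side $a_0=\rho$ and carries its axis. A level-$l$ cube has side $a_l=2a_{l-1}+3\cdot2^{l/2}\rho\asymp2^l\rho$. It contains $2^N$ cubes of level $l-1$, with gaps $2^{l/2}\rho$ between and around them. Their arcs are joined in series, from the center of the left face to the center of the right face.

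To define the connectors, fix disjoint polygonal ones in the model cube $[0,5]^N$, whose subcubes are the products of $[1,2]$ and $[3,4]$. Let them meet the subcubes and the boundary only at their ends, perpendicularly and at face centers. Then stretch each coordinate piecewise linearly.

The level-$l$ arc has length at most $C2^{Nl}\rho$. Let $\iota$ be constant on connectors and increase linearly by $1$ across each level-$0$ cube. Then

$$|\iota(q)-\iota(q')|\le C(1+|q-q'|/\rho)^{2N}.\tag{23}$$

Indeed, let $l$ be the level of the smallest cube containing both points. We may assume $l\ge2$. If $|q-q'|\ge c2^{l/2}\rho$, use $|\iota(q)-\iota(q')|\le2^{Nl}$. Otherwise the points lie on one connector, or on a connector and the adjoining end connector of a subcube. Then $\iota(q)=\iota(q')$.

Choose a rapidly increasing sequence $j_n$. Inside $Y_n$, place consecutive slabs across the axis, of volumes $V_j$ for $j_n\le j<j_{n+1}$. In the $j$th slab, replace the axis by a back-and-forth lattice path. Its mesh is comparable to the thickness of the slab, and it visits a fixed fraction of the lattice points. On the middle of each edge put a Whitney cube with $\rho=\rho_j$, whose side is comparable to a small multiple of that mesh. Round all corners slightly.

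The resulting labyrinth $\Gamma_j$ has $n_j\asymp V_j\rho_j^{-N}$ cubes of level $0$, and length at most $Cn_j\rho_j$. Let $g_j$ be $0$ before it, the cumulative index $\iota/n_j$ on it, and $1$ on the rest of $F$.

The lattice mesh is at least $cj^{-2}$. If the $j_n$ grow fast enough, this mesh is much larger than $\sqrt{\rho_j}$. So is the distance between the parts of $F$ before and after $Y_n$, and so is the distance from $\mathcal P$ to $\{g_j<1\}$. Since $n_j\le C\rho_j^{-N}$, estimate (23) extends to all of $F$:

$$|g_j(q)-g_j(q')|\le Cn_j^{-1}(1+|q-q'|/\rho_j)^{2N}.$$

For $\varepsilon\le2^{-j}$ we have $e^{-H_0/\varepsilon}\le Ce^{-c(\varrho/\rho_j)^2}$, where $\varrho=\rho_j+\Delta$. Moreover, $\nabla\chi_j(x)=0$ unless $\operatorname{dist}(x,\Gamma_j)\le C\varrho(x)$ or $\varrho(x)\ge c\sqrt{\rho_j}$. The second region contributes less than any power of $\rho_j$. So (20) gives

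$$\int|\nabla\chi_j|^2e^{-H_0/\varepsilon}\le C(n_j\rho_j)^{-2}\,n_j\rho_j^N\le C\rho_j^{2N-2}/V_j.$$

The first term in (21) is therefore at most $C\tau_j\vartheta(2^{-j/k})^{1-\kappa}/V_j$, which is summable by (22).

In the same way, up to a summable error, the second term is at most $C\rho_j^{N-1}$ times the length of $\gamma$ from the start of $\Gamma_j$ to the end of $\Gamma_{j+1}$. This is $O(V_j+V_{j+1})$, plus a term for each passage from $Y_n$ to $Y_{n+1}$. That term is at most $2^{-n}$ if $j_{n+1}$ is large. This proves (21), and Theorem 1. ∎

The physical meaning of (3) can now be read off. A wide trap with a narrow outlet empties at rate $\varepsilon^{(N+1)/2}$, although it has no energy barrier. Below four derivatives, the outlet can be folded into a labyrinth, which is slower still. One narrow outlet serves at all temperatures, whereas each range of temperatures needs a labyrinth of its own. The labyrinths share a finite volume, and this produces the square root in (4).

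## 3 Convergence To Global Minima

Let $\mathcal B_H$ be the set of global minima. Say that $H$ has *depth at most $d$* if, for every $x$ and every $h>H(x)+d$, the component of $\{H<h\}$ containing $x$ meets $\mathcal B_H$. The number of local minima is now unrestricted.

**Example 1** Let $d>0$ and $\varepsilon(s)=d/(\log s+b\log\log s)$ for large $s$. On a finite state space of depth $d$, Hajek's condition $\int e^{-d/\varepsilon}ds=\infty$ holds for $b\le1$. Here $\tau_j\asymp2^{j(1-\kappa-b)}$, so (4) holds exactly when $b\le1-\kappa$. By the next theorem, the critical schedule $d/\log s$ fails for some $C^\infty$ potential of depth at most $d$, in every dimension $N\ge2$.

**Theorem 2** *Let $d\ge0$ and $k\in\{2,3,\dots,\infty\}$. Then $\operatorname{dist}(x_t,\mathcal B_H)\to0$ in probability, for every starting point and every confining $H\in C^k$ of depth at most $d$, if and only if (2) and (4) hold.*

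**Proof** For sufficiency, follow Section 2.3 with $\mathcal T=\mathcal B_H$. Given $b>0$, take as the core a closed neighborhood of $\mathcal B_H$ on which $H\le\min H+b/2$. Let $\mathcal O$ contain $\{H\le h_1+d+2\}$, and let the first cutoff equal $1$ on $\{H\le h_1+d+1\}$.

Now $\mu\ge c\varepsilon^\kappa e^{-d/\varepsilon}$, so (19) holds for every $b'>d$. As before, the process meets the core during $[s',s-1]$ with probability at least $1-2\theta-o(1)$. One unit of time later, apply Lemma 1 with $\chi=1$ and $h=\min H+2b$. There is no loss term, so

$$\liminf_{s\to\infty}P\big(H(X_s)\le\min H+2b\big)\ge1-2\theta.$$

Since $b$ and $\theta$ are arbitrary, this proves sufficiency.

For necessity with $d=0$, use the potential of Section 2.4. It has a single local minimum and hence depth zero.

For $d>0$, let $\mathcal P$ be a closed ball, let $\gamma$ be a half-open radial segment approaching it from outside, and put $F=\mathcal P\cup\overline\gamma$. Repeat the construction with $a(1)=d+1$. Then subtract a smooth radial function supported in $\mathcal P$, with values in $[0,d]$ and equal to $d$ on a smaller ball $\mathcal P_0$.

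The only global minimum is $\gamma(1)$. Every other local minimum lies in $\mathcal P$, where $H\ge-d$. Since $F$ is connected and $H\le0$ on $F$, the depth is at most $d$.

Apply Step 2 with initial density $1_{\mathcal P_0}$ and $h=-d$. The cutoffs equal $1$ near $\mathcal P$, so every loss in (21) gains a factor $e^{-d/\varepsilon}$. Steps 3 and 4 then apply with the present $\tau_j$, and convergence fails. ∎

## 4 Discussion

For monotone temperatures and $N\ge2$, we have found the exact schedules that lead Eq. (1) to local minima, and to global minima at a given depth, in every class $C^k$ with $k\ge2$. The noise must vanish, as in [7], but its decay is limited by the dimension and by the smoothness of the potential. Smoothness helps up to the fourth derivative and no further.

Both theorems concern whole classes of potentials, and a particular potential may allow faster cooling. The counterexample to (3) has one local minimum, but its critical set has positive volume. We have not proved necessity in the smaller class of potentials with finitely many critical points. The proofs use the gradient structure, isotropic noise and continuous time, and we make no claim beyond that setting.
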